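# Gaussian Features Can Miss KKT Decisions Forever: A Spectral Dichotomy for Linear Probing through a Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

A projection layer makes learned decisions feasible. Recent work shows that a corrected backward pass can also make them satisfy the KKT conditions on a finite training set with linearly independent features. The goal of learning, however, is optimality on unseen contexts, where the natural counterpart of linear independence is a universal kernel. We show that universality is not enough. For Gaussian features, contexts uniform on a circle and polynomially decaying step sizes, we construct an infinitely differentiable nonconvex loss on a cube in dimension eight. With probability as close to one as desired, the population KKT residual of every iterate of one-pass SGD stays above a fixed positive constant. The failure applies to orthogonal projection and to Optimality-Aware projection, provided its correction schedule is square summable against the step sizes. We then find the exact condition among stationary kernels on a torus with positive, radially nonincreasing spectrum $\lambda$, under uniform contexts. SGD with an explicit backward rule drives the time-averaged KKT residual to zero for all smooth losses if and only if $\inf_n\lambda(2n)/\lambda(n)>0$. Every infinitely differentiable kernel in this class violates the condition.

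## 1 Introduction

Hard-constrained learning replaces repeated calls to a solver by a predictor followed by a feasibility layer. Training sees only the composed objective, so a small parameter gradient need not mean that the decisions are stationary for the problems they are meant to solve.

Anonymous (2026) traces this mismatch to the derivative of orthogonal projection (OP), which discards normal components of the gradient. Their Optimality-Aware (OA) projection restores these components. Their Theorem 7 shows that, under geometric conditions, a convergent linear probe satisfies the KKT conditions at each training context, provided the feature Gram matrix is positive definite. They leave more general models open.

Their underlying problem is posed over a distribution of contexts, and it is there that a guarantee is needed. A universal kernel has a positive definite Gram matrix on every finite set of distinct contexts, and it can approximate KKT decision rules arbitrarily well. One would therefore expect the guarantee to pass to the population once the projection geometry has been repaired.

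It does not. There is a second obstruction, which operates in the interior of the feasible set. A nonconvex loss can turn an oscillation of the predictor into a gradient of higher frequency, to which a smooth kernel hardly responds. We show that this can continue forever, despite sampling noise. Our contributions concern stationary features with monotone spectrum, uniform contexts on a torus, and zero initialization.

- **Permanent failure.** For Gaussian features and polynomial schedules, one smooth loss keeps the population KKT residual bounded away from zero at all iterations, with high probability. The parameter gradient nevertheless tends to zero. Early stopping cannot help (Theorem 3).
- **An exact condition.** For an explicit backward rule, the averaged residual vanishes for all admissible losses exactly when the spectrum is doubling. This holds for every Robbins–Monro step-size sequence (Theorem 4).
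- **Independence from the backward rule.** Both failure results hold for every rule that approaches the true gradient fast enough in the interior. This includes OA projection with schedules allowed by its finite-sample theorem.

## 2 Related work

**Feasibility layers.** Hard constraints can be enforced by correction steps (Donti et al., 2021), radial maps (Schneider & Kuhn, 2026) or projections. Yang et al. (2026) prove convergence to stationary points of the objective composed with a projection. Levin et al. (2024) characterize when a smooth finite-dimensional parametrization preserves stationarity. Our question concerns unbounded trajectories in infinite dimension, which need not approach any stationary point.

**Kernel gradient methods.** For convex losses, convergence with rich kernels is classical (Ying & Pontil, 2008; Jacot et al., 2018). Ma & Belkin (2017) show that smooth kernels make gradient descent on least squares very slow. In our nonconvex setting, the residual does not converge to zero at all. Holzmüller & Steinwart (2022) prove inconsistency of ReLU network training through suboptimal limits. Our criterion is weaker than optimality, since it accepts any stationary decision at each context.

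**Tools.** The backward rule in our positive result is the gradient of a Toland-type envelope, a known device in difference-of-convex optimization (Themelis et al., 2020; Sun & Sun, 2021). Gradient lower bounds that decay like the inverse parameter norm are used by Gassiat & Suciu (2024). The counterexamples draw on three familiar ideas: nonlinear functions of oscillations create harmonics (Tartar, 1979), smooth pathologies can be built at nested scales (Bolte & Pauwels, 2022), and SGD shadows its mean flow (Benaïm, 1999). The main difficulty is to keep the oscillations stable under noise for arbitrarily long periods.

## 3 Linear Probing on the Population

### 3.1 Problem statement: stationarity at unseen contexts

The context $z$ is uniform on $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$, and $\mathcal C\subset\mathbb R^d$ is nonempty, compact and convex. A raw predictor $g$ returns the decision $y(z)=\Pi_{\mathcal C}(g(z))$ at cost $\ell(y(z),z)$. Its *population KKT residual* is

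$$\mathcal R(g)=\Big(\mathbb E\,\operatorname{dist}\big(-\nabla\ell(y(z),z),\,N_{\mathcal C}(y(z))\big)^2\Big)^{1/2}.$$

Gradients of losses are always taken in the decision variable.

**Assumption 1 (Features).** The frozen features have kernel

$$K(z,z')=\sum_{\xi\in\mathbb Z^m}\lambda(|\xi|)e^{i\xi\cdot(z-z')},$$

where $\lambda$ is positive and nonincreasing, and $K(z,z)\le1$.

These kernels are universal. A linear head is a function in the Hilbert space $\mathcal H$ with norm $\|g\|^2=\sum_\xi|\hat g(\xi)|^2/\lambda(|\xi|)$. Let $\mathsf K$ be the integral operator of $K$, and let $g_{\ge n}$ and $g_{<n}$ be the parts of $g$ with $|\xi|\ge n$ and $|\xi|<n$. Integrals and $\|\cdot\|_2$ refer to the uniform probability measure. We will use

$$\|g\|_\infty\le\|g\|,\quad \|g_{\ge n}\|_2\le\sqrt{\lambda(n)}\,\|g\|,\quad \langle\mathsf Kf,g\rangle=\int f\cdot g,\quad \|\mathsf Kf\|^2=\sum_\xi\lambda(|\xi|)|\hat f(\xi)|^2. \tag{1}$$

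Training draws independent contexts $z_k$ and computes a backward vector $D_k$ at the raw output $g_k(z_k)$. The update is

$$g_{k+1}=g_k-\gamma_kK(\cdot,z_k)D_k,\qquad g_0=0. \tag{2}$$

**Assumption 2 (Step sizes).** The steps are deterministic and positive, with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

We write $t_k=\sum_{i<k}\gamma_i$ and $\overline{\mathcal R}_n=t_n^{-1}\sum_{k<n}\gamma_k\mathcal R(g_k)$. Both assumptions are in force throughout.

### 3.2 Backward rules

The negative results need no information about how a rule treats the boundary.

**Definition 1 (Faithful rule).** Let $(\eta_k)$ be a bounded, nonnegative, deterministic sequence with $\sum\gamma_k\eta_k^2<\infty$. A backward rule, possibly depending on the past, is *faithful with tolerance* $(\eta_k)$ if

$$|D_k-\nabla\ell(u,z_k)|\le\eta_k\sup\big(|\nabla\ell|+\|\nabla^2\ell\|\big)\quad\text{whenever }u=g_k(z_k)\in\operatorname{int}\mathcal C.$$

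OP, straight-through gradients and OP with a distance penalty are faithful with zero tolerance. In the interior of $\mathcal C$, the OA map and its Jacobian differ from the identity by at most a constant times the correction schedule. OA projection is therefore faithful when that schedule satisfies $\sum\gamma_k\eta_k^2<\infty$. This is compatible with the condition $\sum\gamma_k\eta_k=\infty$ of Anonymous (2026), for example with $\gamma_k=(k+1)^{-0.6}$ and $\eta_k=(k+1)^{-0.3}$.

The positive results need a rule that also handles the boundary. Fix $\beta>0$. Call $\ell$ *admissible* if it is continuous, bounded and nonnegative on $\mathbb R^d\times\mathbb T^m$, and $\nabla\ell$ is bounded, uniformly continuous, and $\beta/2$-Lipschitz in $y$.

**Definition 2 (Envelope rule).** Let $\hat u$ be the fixed point of the contraction $x\mapsto u+\nabla\ell(x,z)/\beta$. The envelope rule uses $D_k=G(g_k(z_k),z_k)$, where

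$$G(u,z)=\beta\big(\hat u-\Pi_{\mathcal C}(u)\big).$$

The forward pass remains the exact orthogonal projection.

## 4 Theoretical Analysis

### 4.1 Permanent failure with Gaussian features

Say that $\lambda$ has *exponential type* if

$$1<\liminf_{n\to\infty}\frac{\log\lambda(2n)}{\log\lambda(n)}\le\limsup_{n\to\infty}\frac{\log\lambda(2n)}{\log\lambda(n)}<\infty.$$

This covers $\lambda(r)\propto\exp(-cr^{\alpha})$ for every $\alpha>0$, including the periodized Gaussian kernel. It also covers the ordinary Gaussian kernel, of any bandwidth, with contexts on a circle in the plane. Its eigenvalues are proportional to modified Bessel functions $I_n$, which decrease in $n$ and satisfy $\log(1/I_n)\sim n\log n$.

Define the remaining perturbation after training time $t$ by

$$\tau(t)=\sum_{k:\,t_k\ge t}(\gamma_k^2+\gamma_k\eta_k^2).$$

Power-law schedules that satisfy our summability conditions have $\tau(t)=O(t^{-\nu})$ for some $\nu\in(0,1]$.

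**Theorem 3 (Permanent failure).** *Suppose that $\lambda$ has exponential type and that $\tau(t)=O(t^{-\nu})$ for some $\nu\in(0,1]$. Let $\mathcal C=[-10,10]^8$ and $\delta>0$. There are an admissible loss $\ell\in C^\infty(\mathbb R^8\times\mathbb T^m)$ and $c>0$ with the following property. For each rule that is faithful with tolerance $(\eta_k)$, with probability at least $1-\delta$, all raw outputs stay in $\operatorname{int}\mathcal C$ and*

$$\mathcal R(g_k)\ge c\quad\text{for every }k\ge0,\qquad\text{while}\qquad\|\mathsf K\nabla\ell(g_k(\cdot),\cdot)\|\to0.$$

*The same lower bound holds for the envelope rule on another such loss.*

The vector $\mathsf K\nabla\ell(g_k(\cdot),\cdot)$ is the parameter gradient of the population objective. Thus training passes the usual stationarity test while its decisions never approach the KKT conditions.

### 4.2 The exact condition

Call $\lambda$ *doubling* if $\inf_{n\in\mathbb N}\lambda(2n)/\lambda(n)>0$.

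**Theorem 4 (Spectral dichotomy).**

1. *If $\lambda$ is doubling, the envelope rule satisfies $\overline{\mathcal R}_n\to0$ almost surely, for every $d$, every compact convex $\mathcal C$ and every admissible loss.*
2. *If $\lambda$ is not doubling, let $\mathcal C=[-10,10]^8$ and fix $\delta>0$ and a tolerance $(\eta_k)$. There is an admissible loss, infinitely differentiable in $y$, on which each faithful rule has $\limsup_n\overline{\mathcal R}_n>0$ with probability at least $1-\delta$. The same holds for the envelope rule on another such loss.*

Matérn spectra are doubling. Since doubling forces a polynomial lower bound on $\lambda$, no infinitely differentiable kernel is doubling. Adding any positive multiple of a Matérn kernel to a Gaussian kernel restores the guarantee in part 1.

Neither failure comes from limited expressivity, and neither can occur for the envelope rule with a convex loss.

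**Proposition 5.** *For every spectrum and admissible loss, $\inf_{g\in\mathcal H}\mathcal R(g)=0$. If $\ell_\beta(\cdot,z)$, defined in (11), is convex for every $z$, the envelope rule gives $\mathcal R(g_k)\to0$ almost surely. Both statements remain true if boundedness of $\ell$ itself is dropped from admissibility, and the second then applies to every convex $\ell$.*

### 4.3 The mechanism

The loss contains a term $\operatorname{Re}(\bar b\,a^M)$ in two complex decision coordinates. If $a$ oscillates at frequency $n$ and $b$ is near zero, the derivative in $b$ has size one and frequency $Mn$. Training needs time of order $1/\lambda(Mn)$ to respond. When $\lambda(Mn)\ll\lambda(n)$, a very weak additional force can move $a$ elsewhere before that response occurs.

Two further coordinates act as clocks that schedule these forces. The clocks have directions of negative curvature, along which noise could grow. We arrange that these directions are real multiples of $e^{inz_1}$. Such a function has at least half of its energy at frequencies of size $n$ or more, so it grows at rate $O(\lambda(n))$. A stage lasts $O(1/\lambda(n))$, and its total amplification is therefore independent of $n$.

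Appendix A builds the loss, Appendix B proves the failure results, and Appendix C proves the positive results.

## 5 Conclusion

Repairing the projection derivative and using universal features does not guarantee KKT decisions on the population. For the stationary kernels considered here, the missing condition is doubling of the spectrum. The counterexamples are worst-case losses adapted to the kernel and the schedules, and we do not claim that they are typical. Our results do not cover general context distributions, trained features, or OA schedules with $\sum\gamma_k\eta_k^2=\infty$.

## A Construction of the Loss

Identify $\mathbb R^8$ with $\mathbb C^4$ and write $y=(x^0,x^1,a,b)$. The pair $x=(x^0,x^1)$ holds the clocks. Constants $C,c>0$ are independent of the stage $j$ and of the frequencies, although they may depend on the exponent $M$ below. Constants $C_j$ may also depend on $j$.

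### A.1 The potential

Let $(n_j)$ be increasing positive integers, to be chosen later, and put

$$\omega_j(z)=e^{in_jz_1},\qquad\epsilon_j=10^{-j},\qquad w_j=10^{-j^2},\qquad\kappa_j=w_{j+2}/4.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0.3]$, has $\chi(0.4)=1$, and is constant on $[0.5,\infty)$. We use two designs.

- **Design P (permanent failure).** Take $\chi(1)=1$, $a_0=\omega_{-1}$ and $\phi(a)=a^M$. Set $v_j=\omega_j$ for odd $j$ and $v_j=-\omega_{j-3}$ for even $j$.
- **Design R (recurrent failure).** Take $\chi(1)=0$, $a_0=0$ and $v_j=\omega_j$. Let $\phi(a)$ be $a^3$ times a smooth radial cutoff that vanishes for $|a|\le1/4$ and equals one for $|a|\ge1/2$.

In both designs, $a_j=a_{j-1}+\chi(1)v_j$ for $j\ge1$, and $W=\operatorname{Re}(\bar b\,\phi(a))$.

Stage $j$ moves the clock $x^{[j]}$, where $[j]=j\bmod2$. Set $f_{-1}=f_0=0$ and $f_j=f_{j-2}+\epsilon_j\omega_j$. The progress of stage $j$ is measured by

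$$X_j=\bar\omega_j\,(x^{[j]}-f_{j-2})/\epsilon_j.$$

For $j\ge0$, define the quadratic function

$$Q_j=\tfrac12w_{j+1}|X_{j+1}|^2+\tfrac12w_{j+2}|X_{j+2}|^2+50w_{j+1}|a-a_j|^2+\tfrac12|b|^2.$$

Its minimizer $\bar g_j(z)$ has $x^{[j]}=f_j$, $x^{[j+1]}=f_{j-1}$, $a=a_j$ and $b=0$. Its Hessian $H_j$ is constant and diagonal, with entries in $[4\kappa_j,10]$. Let $\bar x_j$ be the clock part of $\bar g_j$.

We connect $Q_{j-1}$ to $Q_j$ as follows. Let $p_j,q_j$ be smooth nonincreasing functions that equal one on $(-\infty,0.6]$ and satisfy $p_j^2=10^{-4j}$ and $q_j^2=10^{-2j-1}$ on $[0.7,\infty)$. We take them positive and affine in one fixed cutoff, so their derivatives are bounded uniformly in $j$. Let $\zeta\ge0$ be smooth, supported in $[0.2,0.8]$ and equal to one on $[0.3,0.7]$. With $s=\operatorname{Re}X_j$, set

$$F_j=\tfrac12p_j(s)^2|X_j-1|^2+50q_j(s)^2|a-a_{j-1}-\chi(s)v_j|^2+N\zeta(s)(\operatorname{Im}X_j)^2-\tfrac12,$$

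$$U_j=w_jF_j+\tfrac12w_{j+1}|X_{j+1}|^2+\tfrac12|b|^2\quad(j\ge1),\qquad U_0=Q_0.$$

The absolute constant $N$ is fixed in Lemma 8. Since $|X_{j+2}|=100|X_j-1|$,

$$U_j=Q_{j-1}-w_js\ \text{ for }s\le0.2,\qquad U_j=Q_j-w_j/2\ \text{ for }s\ge0.8. \tag{3}$$

Put $R_j=U_j-Q_{j-1}+w_j\operatorname{Re}X_j$. Let $\vartheta_j$ be a fixed smooth cutoff of $|x-\bar x_{j-1}|/\epsilon_j$, equal to one on $[0,2]$ and zero on $[3,\infty)$. The potential is

$$\Psi=Q_0+W+\sum_{j\ge1}\big(\vartheta_jR_j-w_j\operatorname{Re}X_j\big).$$

**Lemma 6 (Regularity and local form).** *All derivatives of $\Psi$ in $y$ are jointly continuous, and are bounded on bounded sets independently of the frequencies. If $n_j$ grows geometrically, then $\Psi$ is $C^\infty$ in $(y,z)$. Let $I_j=[\bar x_{j-1},\bar x_j]$ and $I_0=\{0\}$. Whenever $\operatorname{dist}(x,I_j)\le\epsilon_{j+2}$,*

$$\Psi=U_j+W-\sum_{i>j}w_i\operatorname{Re}X_i+\text{const}. \tag{4}$$

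*Proof.* On bounded sets, derivatives of order $l$ of the $j$th summand are $O(w_j\epsilon_j^{-l-1})$ in $y$ and $O(w_j(n_j/\epsilon_j)^{l+1})$ in $(y,z)$. Summing gives the regularity claims.

Now let $x$ be within $\epsilon_{j+2}$ of $I_j$. The segment $I_i$ has length $\epsilon_i$. Hence $\vartheta_i=1$ for $i\le j$, and $|X_i-1|<0.2$ for $i<j$. By (3), $Q_0$ and the first $j$ summands telescope to $U_j$ plus a constant.

Next, $|X_{j+1}|\le0.1$, so $R_{j+1}=0$. For $i\ge j+2$, the clock $x^{[j+1]}$ differs from its value in $\bar x_{i-1}$ by more than $0.8\epsilon_{j+1}>3\epsilon_i$. Thus $\vartheta_i=0$. ∎

The sum in (4) is linear in $y$. Its gradient has frequencies of size at least $n_{j+1}$, so

$$\Big\|\mathsf K\nabla\sum_{i>j}w_i\operatorname{Re}X_i\Big\|\le2\sqrt{\lambda(n_{j+1})}. \tag{5}$$

### A.2 Reference trajectories and their stability

Put $V_j=U_j$ in Design P and $V_j=U_j+W$ in Design R. For $j\ge1$, let

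$$\dot u_j=-\mathsf K\nabla V_j(u_j),\qquad u_j(0)=\bar g_{j-1},\qquad\theta_j=\frac1{w_j\lambda(n_j)}.$$

For $j=0$, set $u_0\equiv\bar g_0$ and $t_0^*=0$.

**Lemma 7 (One stage).** *In Design R, assume that $\lambda(3n_j)/\lambda(n_j)$ is below a positive threshold depending only on $j$. Along $u_j$,*

$$X_j=s(t)\in[0,1],\qquad X_{j+1}=0,\qquad a=a_{j-1}+A(t)v_j,\qquad b=B(t)\omega_j^3,$$

*where $s,A,B$ are real and independent of $z$.*

- *In Design P, $B=0$ and $A\in[0,1]$. Moreover $s\ge0.9$ after a time $t_j^*\le C10^{8j}\theta_j$.*
- *In Design R, $|A|\le2$ and $|B|\le c\kappa_j$, for any prescribed $c>0$. After a time $t_j^*=C_j\theta_j$, we have $s\ge0.9$ and $|A|\le1/8$. Moreover $A\ge3/4$ on a subinterval of $[0,C\theta_j]$ of length $\theta_j/1000$.*

*Proof.* Let $\Phi(s,A)=\frac12p_j(s)^2(s-1)^2+50q_j(s)^2(A-\chi(s))^2$. First omit $W$. At functions of the stated form with $B=0$, the gradient is $w_j\Phi_s\omega_j/\epsilon_j$ in the active clock, $w_j\Phi_Av_j$ in $a$, and zero elsewhere. Both $\omega_j$ and $v_j$ are eigenfunctions of $\mathsf K$, so the form is preserved. In the time variable $t/\theta_j$,

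$$s'=-\epsilon_j^{-2}\Phi_s,\qquad A'=-\varsigma\Phi_A,\qquad s(0)=A(0)=0. \tag{6}$$

Here $\varsigma\ge1$ is the eigenvalue of $v_j$ divided by $\lambda(n_j)$.

The square $[0,1]^2$ is invariant, $\Phi(0,0)=1/2$, and $\Phi$ decreases at rate at least $|\nabla\Phi|^2$. Since $p_j$ and $q_j$ are positive and nonincreasing,

$$\Phi_s+\chi'(s)\Phi_A\le-p_j(s)^2(1-s).$$

Therefore $s$ reaches $0.4$ within time $C$ and reaches $0.9$ within time $C10^{8j}$. After that, (6) is linear and $(s,A)$ converges monotonically to $(1,\chi(1))$. This proves the claims for Design P.

In Design R we have $\varsigma=1$ and $|A'|\le100$ in (6). When $s=0.4$, the bound $\Phi\le1/2$ gives $A\ge0.9$. Thus $A\ge0.8$ during the preceding interval of length $1/1000$.

Restoring $W$ preserves the stated form, because $\phi(\omega a)=\omega^3\phi(a)$ for $|\omega|=1$ and $\phi(\bar a)=\overline{\phi(a)}$. With $\rho=\lambda(3n_j)/\lambda(n_j)$, the equations become

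$$s'=-\epsilon_j^{-2}\Phi_s,\qquad A'=-\Phi_A-B\phi'(A)/w_j,\qquad B'=-\rho\,(B+\phi(A))/w_j.$$

They depend on $n_j$ only through $\rho$, and reduce to (6) when $\rho=0$. Choose a time at which (6) has $s>0.9$ and $|A|<1/8$. Continuous dependence on $\rho$ gives the claims up to that time. Afterwards $\phi(A)=0$, and $s,A,B$ converge monotonically to $1,0,0$. ∎

**Lemma 8 (Stability).** *There is $c>0$ such that, for $\|h\|\le c\kappa_j$ and all $t\ge0$,*

$$\int\big(\nabla V_j(u_j(t)+h)-\nabla V_j(u_j(t))\big)\cdot h\ \ge\ \kappa_j\|h\|_2^2-\mu_j\mathbf 1_{\{t\le t_j^*\}}\|h\|^2. \tag{7}$$

*The quantity $\Gamma_j=\mu_j(t_j^*+1)$ is at most $C10^{10j}$ in Design P and at most $C_j$ in Design R.*

*Proof.* For $j=0$ the function $V_0$ is locally $Q_0$, and we take $\mu_0=0$. Let $j\ge1$, and write $\omega=\omega_j$ and $n=n_j$. A product of two functions with frequencies of size below $n$ is orthogonal to $\omega^l$ for $|l|\ge2$. By (1),

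$$\Big|\int\omega^lff'\Big|\le\sqrt{\lambda(n)}\,\big(\|f\|\,\|f'\|_2+\|f\|_2\,\|f'\|\big)\qquad(|l|\ge2). \tag{8}$$

If $s(t)\notin[0.3,0.7]$, the derivatives of $p_j,q_j,\chi$ vanish. Since $\operatorname{Im}X_j=0$ along $u_j$, we get $\nabla^2U_j\succeq4\kappa_jI$.

Suppose that $s(t)\in[0.3,0.7]$. Let $\tilde X=\tilde X_1+i\tilde X_2$, $\tilde a$ and $\tilde b$ be the variations of $X_j$, $a$ and $b$ in direction $h$. Put $Z=q_j(s)(a-a_{j-1}-\chi(s)v_j)$, so that $|Z|\le Cq_j$. Its first variation is $q_j\tilde a+O(|\tilde X_1|)$, and its second is $O(|\tilde X_1||\tilde a|+\tilde X_1^2)$. Young's inequality now gives

$$\nabla^2F_j[h,h]\ge q_j^2|\tilde a|^2-C_0\tilde X_1^2+2N\tilde X_2^2,$$

where $C_0$ is independent of $j$ and $N$. Fix $2N=C_0+4$. The last two terms then equal $2|\tilde X|^2-(C_0+2)\operatorname{Re}\tilde X^2$.

The function $\tilde X$ is $\bar\omega/\epsilon_j$ times a component of $h$. By (8), $|\int\tilde X^2|\le2\sqrt{\lambda(n)}\,\|\tilde X\|_2\|h\|/\epsilon_j$. Another use of Young's inequality yields

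$$\int\nabla^2U_j[h,h]\ge4\kappa_j\|h\|_2^2-\frac{C}{\epsilon_j^2\theta_j}\|h\|^2.$$

In Design R we must add the Hessian of $W$, which vanishes after $t_j^*$. Before that time it equals

$$2\operatorname{Re}\Big(\overline{\tilde b}\,\big(c_1\omega^2\tilde a+c_2\omega^4\overline{\tilde a}\big)\Big)+O(|B||\tilde a|^2),$$

where $c_1,c_2$ are bounded and independent of $z$. By (8) and the bound on $B$, its integral is at least $-2\kappa_j\|h\|_2^2-C\kappa_j^{-1}\lambda(n)\|h\|^2$.

Finally, the Taylor remainder in (7) is at most $C\|h\|_\infty\|h\|_2^2\le\kappa_j\|h\|_2^2$. This proves (7), with $\mu_j=C10^{2j}/\theta_j$ in Design P and $\mu_j=C_j/\theta_j$ in Design R. Lemma 7 gives the bounds on $\Gamma_j$. ∎

## B Proofs of the Failure Results

### B.1 Reduction to the potential

Multiply $\Psi$ by a compactly supported smooth cutoff equal to one on $\{|y|\le100\}$, and add a constant to make the result nonnegative. Call it $\widetilde\Psi$. For a small $c_0\in(0,1]$, set

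$$\psi(y,z)=c_0\widetilde\Psi(y+\bar g_0(z),z),$$

with $c_0$ small enough that $\|\nabla^2\psi\|\le\beta/3$. For faithful rules, take $\ell=\psi$.

For the envelope rule, take $\ell(x,z)=\min_u\{\psi(u,z)+\frac\beta2|u-x|^2\}$. The map $u\mapsto x=u+\nabla\psi(u,z)/\beta$ is a diffeomorphism, and $\nabla\ell(x,z)=\nabla\psi(u,z)$. Hence $\ell$ is admissible and as smooth as $\psi$, and $\hat u=x$. For $u\in\mathcal C$ it follows that

$$G(u,z)=\nabla\psi(u,z),\qquad|\nabla\ell(u,z)|\ge\tfrac12|\nabla\psi(u,z)|.$$

In the interior, this run coincides with the zero-tolerance run on $\psi$. It therefore suffices to treat faithful rules.

Shift the iterates by $\bar g_0$, replace $\gamma_k$ by $c_0\gamma_k$, and replace $D_k$ by $D_k/c_0$. Weighted averages are unchanged, and the new function $\tau$ is at most $c_0$ times the old one. We may assume $\gamma_k\le1/10$. Now (2) starts at $\bar g_0$. Within distance one of any reference trajectory, the original outputs are interior, so

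$$|D_k-\nabla\Psi(g_k(z_k),z_k)|\le C\eta_k,$$

and the original residual is $c_0\|\nabla\Psi(g_k)\|_2$.

### B.2 One cycle of SGD

Choose radii $r_j\le c\kappa_j$ as in Lemma 8, accuracies $e_j>0$, and times with

$$T_{-1}=0,\qquad S_j\ge T_{j-1}+1+t_j^*,\qquad T_j\ge2S_j+2,\qquad S_j\ge1/\lambda(n_j)\ \ (j\ge1). \tag{9}$$

Put $e_{-1}=0$, and let $k(T)$ be the first index with $t_k\ge T$. Cycle $j$ runs from $k(T_{j-1})$ to $k(T_j)$. It *succeeds* if

$$h_k=g_k-u_j\big(t_k-t_{k(T_{j-1})}\big)$$

has norm at most $r_j$ throughout the cycle, and $\|g_{k(T_j)}-\bar g_j\|\le e_j$. Define

$$\iota_j=\sup_{t\ge0,\ \|h\|\le r_j}\|\mathsf K\nabla(\Psi-V_j)(u_j(t)+h)\|,\qquad\Theta(t)=\sum_\xi\lambda(|\xi|)e^{-t\lambda(|\xi|)}.$$

Dominated convergence gives $\Theta(t)\to0$ as $t\to\infty$.

**Proposition 9.** *Given that the earlier cycles succeed, cycle $j$ fails with probability at most*

$$\pi_j=\frac{Ce^{2\Gamma_j}}{r_j^2}\Big(e_{j-1}^2+\iota_jT_j+\frac{\tau(T_{j-1})}{\kappa_j}\Big)+\frac C{e_j^2}\Big(S_j^2\,\Theta(\kappa_jT_j)+\iota_j^2T_j^2+\frac{\tau(S_j)}{\kappa_j}\Big). \tag{10}$$

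*Proof.* **Staying close.** The norms of $\dot u_j$ and $\ddot u_j$ are at most $C$. While $\|h_k\|\le r_j$,

$$h_{k+1}=h_k-\gamma_k\big(K(\cdot,z_k)D_k+\dot u_j\big)+O(\gamma_k^2).$$

Square this identity, condition on the past $\mathcal F_k$, and apply (7). The error of the backward rule contributes at most $C\gamma_k\eta_k\|h_k\|_2$, which we absorb using the term $\kappa_j\|h_k\|_2^2$. We obtain

$$\mathbb E\big[\|h_{k+1}\|^2\mid\mathcal F_k\big]\le(1+2\gamma_k\mu_j\mathbf 1_k)\|h_k\|^2+2\gamma_k\iota_j+C(\gamma_k^2+\gamma_k\eta_k^2)/\kappa_j,$$

where $\mathbf 1_k$ indicates that the reference time is at most $t_j^*$. The product of the factors $1+2\gamma_k\mu_j\mathbf 1_k$ is at most $e^{2\Gamma_j}$.

Divide $\|h_k\|^2$ by the running product, add the additive terms remaining in the cycle, and stop when $\|h_k\|>r_j$. The result is a nonnegative supermartingale. Its maximal inequality gives the first part of (10).

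**Settling.** Between $k(S_j)$ and the stopping time, Lemma 7 and (3) show that $V_j=Q_j+\text{const}$ near the iterate. Thus $\Delta_k=g_k-\bar g_j$ satisfies

$$\Delta_{k+1}=(I-\gamma_k\mathsf KH_j)\Delta_k+\gamma_k(d_k+\mathsf K\varphi_k+M_k).$$

Here $\|d_k\|\le\iota_j$, $\|\varphi_k\|_2\le C\eta_k$, and $M_k$ is a martingale difference of norm at most $C$. Set these inputs to zero after stopping. The linear factors are deterministic contractions, so we can bound four contributions separately.

- By (2) and (9), the Fourier coefficients of $\Delta_{k(S_j)}$ are at most $CS_j\lambda(|\xi|)$. At least $T_j/2$ units of time remain. The initial value therefore contributes squared norm at most $CS_j^2\Theta(\kappa_jT_j)$.
- The inputs $d_k$ contribute norm at most $\iota_j(T_j+1)$.
- By orthogonality, the inputs $M_k$ contribute mean squared norm at most $C\tau(S_j)$.
- For the inputs $\varphi_k$, each Fourier coordinate obeys $x^+=(1-\gamma\lambda H)x+\gamma\lambda H(\hat\varphi/H)$, with $H\in[4\kappa_j,10]$. Convexity gives $|x^+|^2/\lambda\le|x|^2/\lambda+\gamma|\hat\varphi|^2/H$. Their total squared norm is at most $C\tau(S_j)/\kappa_j$.

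Markov's inequality gives the second part of (10). ∎

### B.3 Proof of Theorem 3

Use Design P with $n_j=n_*L^{j+3}$ for $j\ge-3$, and put $E_j=1/\lambda(n_j)$. Exponential type provides a power of two $L$ and a constant $\Lambda$ such that, for all large $n_*$,

$$E_j^{10^{10}}\le E_{j+1}\le E_j^{\Lambda}.$$

It also gives $\sum_\xi\sqrt{\lambda(|\xi|)}<\infty$, and hence $\Theta(t)\le Ct^{-1/2}$. Fix an integer $P\ge124\Lambda/\nu$, and set

$$M=P+(P+1)L^4,\qquad r_j=E_{j-1}^{-\nu/4},\qquad e_j=E_j^{-\nu/2},\qquad S_j=E_j^2,\qquad T_j=E_j^{20}\qquad(j\ge0).$$

The exponent $M$ does not depend on $n_*$. Since $\log E_{j-1}\ge10^{10j}\log E_{-1}$, any factor of the form $\exp(C10^{10j})$ is at most $E_{j-1}^{\nu/10}$ for all $j\ge0$, once $n_*$ is large. This applies to $Ce^{2\Gamma_j}/\kappa_j$ and to $t_j^*/E_j$. In particular, $r_j\le c\kappa_j$ and (9) holds.

**The kernel barely responds to $W$.** The $a$-coordinate of $u_j$ is

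$$a^*=\omega_{j-2}+A\omega_j\quad(j\text{ odd}),\qquad a^*=(1-A)\omega_{j-3}+\omega_{j-1}\quad(j\ge2\text{ even}),$$

and it is $\omega_{-1}$ for $j=0$. All its frequencies have first coordinate at least $n_{j-3}$. At $u_j+h$, the nonzero components of $\nabla W$ are, up to conjugation,

$$(a^*+\tilde a)^M\qquad\text{and}\qquad M\,\overline{\tilde b}\,(a^*+\tilde a)^{M-1}.$$

Replacing $h$ by $h_{<n_{j+1}}$ changes these functions uniformly by at most

$$C\Big(\sum_{|\xi|\ge n_{j+1}}\lambda(|\xi|)\Big)^{1/2}\le CE_{j+1}^{-1/4}.$$

Now expand the products. A monomial with at least $P$ factors from $h$ is at most $Cr_j^P\le CE_j^{-31}$. Every other monomial has frequencies with first coordinate at least

$$(M-P)n_{j-3}-Pn_{j+1}=n_{j+1},$$

so its image under $\mathsf K$ has norm at most $CE_{j+1}^{-1/2}$. Together with (4) and (5), this gives $\iota_j\le E_j^{-30}$ for large $n_*$.

**All cycles succeed.** Having fixed $n_*$, choose $c_0$ so that $\tau(0)\le E_{-1}^{-\nu}$. The bound $\tau(t)\le Ct^{-\nu}$ holds uniformly in $c_0$. Substitution into (10) gives

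$$\pi_j\le E_{j-1}^{\nu/10}\Big[E_{j-1}^{\nu/2}\big(2E_{j-1}^{-\nu}+E_j^{-10}\big)+E_j^{\nu}\big(E_j^{-6}+E_j^{-20}+E_j^{-2\nu}\big)\Big]\le6E_{j-1}^{-2\nu/5}.$$

Thus $\sum_j\pi_j\le\delta$ if $n_*$ was chosen large enough.

**The residual stays large.** Suppose that all cycles succeed. At all times, one Fourier coefficient of $a^*$ equals one. Since $\nabla_b\Psi=b+a^M$ and $\|a^M\|_2\ge\|a\|_2^M$, every iterate in cycle $j$ satisfies

$$\|\nabla\Psi(g_k)\|_2\ge(1-r_j)^M-r_j\ge\tfrac12.$$

On the other hand,

$$\|\mathsf K\nabla\Psi(g_k)\|\le\|\dot u_j\|+Cr_j+\iota_j\le CE_{j-3}^{-1/2}+Cr_j+\iota_j\longrightarrow0.$$

Appendix B.1 now gives the theorem. ∎

### B.4 Proof of Theorem 4, part 2

Use Design R with $r_j=c\kappa_j$. Since $\lambda$ is not doubling, there are arbitrarily large $n$ with $\lambda(3n)/\lambda(n)$ arbitrarily small. By (4) and (5), $\iota_j\le2\sqrt{\lambda(n_{j+1})}$. The bounds on $\Gamma_j$ do not depend on the frequencies.

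We make each of the six terms in (10) at most $\delta2^{-j-4}$. First choose all the $e_j$ to control the terms containing $e_{j-1}^2$. Next choose $c_0$ to control the term containing $\tau(0)$. Then, for $j=0,1,\dots$, make three choices in order, respecting (9).

1. Take $S_j$ large enough to control $\tau(S_j)$ in $\pi_j$ and $\tau(T_j)\le\tau(S_j)$ in $\pi_{j+1}$.
2. Take $T_j$ large enough to control the term containing $\Theta$.
3. Take $n_{j+1}$ larger than the earlier frequencies and satisfying the ratio condition of Lemma 7. Make it large enough to control both terms containing $\iota_j$, and to give $\theta_{j+1}\ge T_j+1$.

All cycles then succeed with probability at least $1-\delta$. On this event, Lemma 7 supplies an interval of training time in cycle $j$ that has length $\theta_j/1000$, ends before time $C\theta_j$, and has $A\ge3/4$. Throughout this interval and at every context,

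$$|\nabla_b\Psi(g_k(z),z)|\ge(3/4)^3-|B|-Cr_j\ge1/3.$$

Since $\theta_j\to\infty$, the weighted averages of the residual at the ends of these intervals are bounded away from zero. ∎

## C Proofs of KKT Consistency

### C.1 Descent for the envelope rule

This appendix does not use boundedness of $\ell$ itself. Define

$$\ell_\beta(u,z)=\max_x\Big\{\ell(x,z)-\frac\beta2|x-u|^2\Big\}+\frac\beta2\operatorname{dist}(u,\mathcal C)^2. \tag{11}$$

The maximizer is $\hat u$, which is $2$-Lipschitz in $u$. Hence $\nabla\ell_\beta=G$, and $G$ is $3\beta$-Lipschitz in $u$. It is also uniformly continuous in $z$, uniformly in $u$.

Let $y=\Pi_{\mathcal C}(u)$. The maximized function is $\beta/2$-strongly concave, so

$$\ell_\beta(u,z)\ge\ell(y,z)+\frac{|G|^2}{4\beta}\ge\frac{|G|^2}{4\beta}.$$

Moreover $G=\nabla\ell(\hat u,z)+\beta(u-y)$, with $u-y\in N_{\mathcal C}(y)$ and $|\nabla\ell(\hat u,z)-\nabla\ell(y,z)|\le|G|/2$. Writing $G(g)=G(g(\cdot),\cdot)$, we obtain

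$$\mathcal R(g)\le\tfrac32\|G(g)\|_2,\qquad\|g\|_2\le C(1+\|G(g)\|_2). \tag{12}$$

The functional $\mathcal E(g)=\int\ell_\beta(g(z),z)$ has $\mathcal H$-gradient $\mathsf KG(g)$. Smoothness gives

$$\mathbb E[\mathcal E(g_{k+1})\mid\mathcal F_k]\le(1+6\beta^2\gamma_k^2)\,\mathcal E(g_k)-\gamma_k\|\mathsf KG(g_k)\|^2.$$

The theorem of Robbins & Siegmund (1971) states that if nonnegative adapted sequences satisfy $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le(1+\alpha_k)Y_k-Z_k$ with $\sum\alpha_k<\infty$, then almost surely $Y_k$ converges and $\sum Z_k<\infty$. Thus $\mathcal E(g_k)$ converges, $\|G(g_k)\|_2$ and $\|g_k\|_2$ are bounded, and $\sum\gamma_k\|\mathsf KG(g_k)\|^2<\infty$.

Cauchy–Schwarz on the tails of this series gives $\sum_{k<n}\gamma_k\|\mathsf KG(g_k)\|=o(\sqrt{t_n})$. The martingale part of (2) converges in $\mathcal H$, because its conditional variances are summable. Hence $\max_{k\le n}\|g_k\|=o(\sqrt{t_n})$, and almost surely

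$$\frac1{t_n}\sum_{k<n}\gamma_k(1+\|g_k\|)\,\|\mathsf KG(g_k)\|\longrightarrow0. \tag{13}$$

### C.2 Proof of Theorem 4, part 1

Fix $\varepsilon\in(0,1)$ and a bound $M_0$ on $\|g\|_2$. Let $n\ge1$ be the least power of two with $\sqrt{\lambda(n)}\,(1+\|g\|)\le\varepsilon$. For $|v|\le\varepsilon'/n$, splitting $g$ at frequency $n$ gives

$$\|g(\cdot+v)-g\|_2\le\varepsilon'M_0+2\varepsilon.$$

For a small $\varepsilon'$ independent of $g$, the function $f=G(g)$ therefore satisfies $\|f(\cdot+v)-f\|_2\le C\varepsilon$.

If $|\xi_i|\ge2n/\varepsilon'$, the mean of $|e^{i\xi_is}-1|^2$ over $s\in[0,\varepsilon'/n]$ is at least one. Applying Parseval's identity in each coordinate direction gives $\|f_{\ge n'}\|_2\le C\varepsilon$, where $n'=2\sqrt m\,n/\varepsilon'$.

By (1), $\|f_{<n'}\|_2\le\lambda(n')^{-1/2}\|\mathsf Kf\|$. Doubling and the minimality of $n$ give $\lambda(n')^{-1/2}\le C_{\varepsilon,M_0}(1+\|g\|)$. Consequently,

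$$\|G(g)\|_2\le C\varepsilon+C_{\varepsilon,M_0}(1+\|g\|)\,\|\mathsf KG(g)\|.$$

Apply this along the trajectory with $M_0=\sup_k\|g_k\|_2$. Equations (12) and (13) give $\limsup_n\overline{\mathcal R}_n\le C\varepsilon$, and $\varepsilon$ is arbitrary. ∎

### C.3 Proof of Proposition 5

The functional $\mathcal E$ is $3\beta$-smooth on $L^2$, and $\mathcal H$ is dense in $L^2$. Its infima over the two spaces therefore have a common value $\mathcal E^*$. One gradient step in $L^2$ shows that

$$\|G(g)\|_2^2\le6\beta\,(\mathcal E(g)-\mathcal E^*).$$

With (12), this proves the first claim.

If $\ell_\beta$ is convex, then $\mathcal E(g_k)-\mathcal E(v)\le\|\mathsf KG(g_k)\|\,\|g_k-v\|$ for every $v\in\mathcal H$. Since $\mathcal E(g_k)$ converges, (13) forces its limit to be $\mathcal E^*$. Hence $\mathcal R(g_k)\to0$.

Finally, if $\ell$ is convex, the first term of (11) equals $\sup_v\{\ell(u+v,z)-\beta|v|^2/2\}$, a supremum of convex functions of $u$. The second term is also convex, so $\ell_\beta$ is convex. ∎
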